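# A SHARP THRESHOLD FOR GLOBAL SADDLE POINT SEARCH UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Du proved that the shrinking dimer dynamics converges globally on a model quadratic, and they asked for more general energies on which global convergence can be assured. We consider energies on a $d$-dimensional space, $d\ge3$, with a single critical point $x^*$, of index 1, and with a $\kappa$-Lipschitz force satisfying $|F(x)|\ge|x-x^*|$. The constant $\kappa$ is assumed known. The model quadratic has $\kappa=1$. For every $\kappa<3$, we show that force evaluations alone give global linear convergence at a rate independent of $d$. At $\kappa=3$, deterministic methods need at least $d-2$ evaluations in the worst case to reduce the error by the factor $\kappa^{-1/2}$, and polynomially many suffice. For each fixed $\kappa>3$, the worst-case number of evaluations needed for this reduction is $B^d$ up to a factor polynomial in $d$, with or without randomization. The base is determined exactly: with $r=(\kappa-1)/(\kappa+1)$, it is $B=2r$ for $r\le1/\sqrt2$ and $B=(1-r^2)^{-1/2}$ otherwise. The exponential lower bound holds for smooth energies even if all derivatives can be evaluated anywhere in the space.

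**Key words.** saddle point search, dimer methods, global convergence, error bound, oracle complexity, lower bounds

**AMS subject classifications.** 65K10, 65Y20, 49K35, 90C60

## 1. Introduction.

Transition states of an energy surface are saddle points of index 1. When states on both sides of the barrier are known, a transition state can be sought by relaxing a path between them, as in the string method [1]. When only one state is known, one uses a walker such as the dimer method [4], the gentlest ascent dynamics [2], or the shrinking dimer dynamics (SDD) of Zhang and Du [16].

The analysis in [16] has a local part and a global part. Locally, the optimal error reduction rate of the Euler scheme is
$$r=\frac{\kappa-1}{\kappa+1},\tag{1.1}$$
where $\kappa$ is the condition number of the Hessian at the saddle point. Globally, convergence from almost all initial data is proved for the energy
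$$E(x)=-\frac{z_1^2}{2}+\sum_{i\ne1}\frac{z_i^2}{2},\qquad x=(z_1,\dots,z_d),\tag{1.2}$$
which has $\kappa=1$. The description of a wider class of energies that allows global convergence is left open there.

Later work has supplied both obstructions and sufficient conditions. Gould, Ortner, and Packwood [3] and Levitt and Ortner [7] showed that particular dimer and gentlest ascent schemes can cycle. The latter authors also proved that an idealized dynamics converges globally if the Hessian is nondegenerate of index 1 everywhere and the force tends to infinity with $|x|$.

The closest work to ours is that of Su, Zhang, and Zhao [15]. They assume that the Hessian has its spectrum in $[-\kappa,-1]\cup[1,\kappa]$ at every point. They then find the critical point with $O(\kappa^2\log(1/\varepsilon))$ first-order queries, for every $\kappa$ and in every dimension. They also show that deterministic methods need $\exp(\Theta(d))$ queries if the queries are confined to a ball.

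In this paper we drop the requirement that the Hessian be invertible away from the saddle point. We keep the Lipschitz bound on the force $F=-\nabla E$ and the error bound $|F(x)|\ge|x-x^*|$. The error bound says that the usual stopping test, a small force, is reliable. For minimization, these two conditions are known to give global linear convergence, for every $\kappa$ and in every dimension [6, 8]. We show that for index-1 saddle points and deterministic methods the same conclusion holds if and only if $\kappa<3$, that is, if and only if the local rate (1.1) is less than $1/2$. Above this threshold the cost is exponential in the dimension, and we determine the base exactly for every $\kappa$.

The number 3 has a geometric meaning. Two valleys descend from the saddle point. Steepest descent finds one of them, and the difficulty is to find the other. On a large sphere, each valley attracts a cap of angular radius about $\arccos r$. If this radius exceeds $60^\circ$, the point opposite the first valley lies in the cap of the second. If it is less than $60^\circ$, the second cap can be hidden in one of exponentially many directions.

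The problem and the main theorem are stated in section 2, where we also show that the SDD itself can diverge for every $\kappa>1$. The upper bounds are proved in section 3, using the rotation step of a long dimer. In section 4 we construct energies for which these bounds are attained up to polynomial factors. Section 5 discusses limitations and remaining questions.

## 2. Energies with a single saddle point.

We first formulate the problem and state the main result. We then examine the SDD and collect the facts about steepest descent that are needed later.

### 2.1. Formulation of the problem.

Let $\mathcal H$ be a real Hilbert space of dimension $d$, $3\le d\le\infty$, with inner product $x\cdot y$ and norm $|x|$. For $\kappa\ge1$, let $\mathcal E(\kappa)$ be the class of $C^1$ energies $E$ on $\mathcal H$ for which there is a point $x^*$ with the following properties.

- **(A1)** $|F(x)-F(y)|\le\kappa|x-y|$ for all $x,y$.
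- **(A2)** $F(x^*)=0$, and $|F(x)|\ge|x-x^*|$ for all $x$.
- **(A3)** There are a unit vector $v^*$, a closed subspace $Y$ of codimension one, and $c_0>0$ such that, for all small $s\in\mathbb R$ and $y\in Y$,
$$E(x^*+sv^*)\le E(x^*)-c_0s^2,\qquad E(x^*+y)\ge E(x^*)+c_0|y|^2 .$$

For a $C^2$ energy, (A3) says that $x^*$ is a nondegenerate saddle point of index 1. The constant 1 in (A2) fixes the unit of energy. For a quadratic energy, the best $\kappa$ after this normalization is the condition number appearing in (1.1).

An algorithm is given $\kappa$, a tolerance $\varepsilon$, and a starting point $x_0$. It evaluates the force at adaptively chosen points of $\mathcal H$, and it succeeds if it returns $\hat x$ with
$$|\hat x-x^*|\le\varepsilon|x_0-x^*| .$$
Let $N_{\rm det}$ be the least budget of evaluations with which a deterministic algorithm succeeds for all $E\in\mathcal E(\kappa)$ and all $x_0$. Let $N_{\rm ran}\le N_{\rm det}$ be the corresponding budget for randomized algorithms that succeed with probability at least $1/2$ on each input.

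With $r$ as in (1.1), define
$$B(\kappa)=\begin{cases}2r, & 3\le\kappa\le3+2\sqrt2,\\[1mm] (1-r^2)^{-1/2}=\dfrac{\kappa+1}{2\sqrt\kappa}, & \kappa\ge3+2\sqrt2 .\end{cases}\tag{2.1}$$
This function is continuous and increasing, with $B(3)=1$. The two branches meet at $r=1/\sqrt2$.

THEOREM 2.1. *Let $0<\varepsilon\le\kappa^{-1/2}$.*

1. *If $1\le\kappa<3$ and $3\le d\le\infty$, then $N_{\rm det}\le C(3-\kappa)^{-40}\log(2/\varepsilon)$, where $C$ is an absolute constant.*
2. *If $\kappa=3$ and $3\le d<\infty$, then $d-2\le N_{\rm det}\le d^{C}\log(2/\varepsilon)$, where $C$ is an absolute constant. The lower bound also holds if energy values are available.*
3. *If $\kappa>3$ and $3\le d<\infty$, then*
$$B(\kappa)^{d-2}-1\le N_{\rm ran}\le N_{\rm det}\le d^{C(\kappa)}B(\kappa)^d\log(2/\varepsilon).$$
*The lower bound also holds if only $C^\infty$ energies are considered and each evaluation returns the energy and all its derivatives.*

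*If $d=\infty$, then $N_{\rm det}=\infty$ for $\kappa\ge3$ and $N_{\rm ran}=\infty$ for $\kappa>3$.*

For example, up to polynomial factors, the cost at a fixed tolerance is $(6/5)^d$ for $\kappa=4$ and $(5/3)^d$ for $\kappa=9$.

### 2.2. Loss of global convergence for the SDD.

The SDD [16] is the system
$$\mu_1\dot x=(I-2vv^T)F_\alpha,\qquad \mu_2\dot v=(I-vv^T)\frac{F_1-F_2}{l},\qquad \mu_3\dot l=-\Gamma'(l).\tag{2.2}$$
Here $|v|=1$ and $\alpha\in[1,2]$. The forces $F_1$ and $F_2$ are taken at the endpoints $x+(\alpha-1)lv$ and $x+(\alpha-2)lv$, and $F_\alpha=(2-\alpha)F_1+(\alpha-1)F_2$. The function $\Gamma$ makes the length $l$ decrease to zero.

The following example shows that part 1 of Theorem 2.1 requires a different method. The mechanism, ascent along a convex direction, is that of the double-well examples in [7, section 1.3].

PROPOSITION 2.2. *Let $d<\infty$ and $\kappa>1$. There are a $C^\infty$ energy in $\mathcal E(\kappa)$ and a nonempty open set of initial data from which the solution of (2.2) satisfies $|x(t)|\to\infty$, for all $\mu_1,\mu_2,\mu_3>0$ and all $\alpha\in[1,2]$.*

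*Proof.* Fix $0<\gamma<\kappa-1$. Choose $b\in C_c^\infty(\mathbb R)$ with $b(t)=(2+\gamma)t^2/2$ on $[-1,1]$ and $-\gamma\le b''\le2+\gamma$. Such a function is obtained by continuing the parabola convexly with linear growth and applying a wide cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Add to (1.2) the term
$$\chi(z_2)\,\eta^2z_2^2\,b\big(z_1/(\eta z_2)\big).$$
Its gradient is $O(\eta|x|)$, its second derivative in $z_1$ is $\chi b''$, and its other second derivatives are $O(\eta)$. For small $\eta$, the resulting energy therefore belongs to $\mathcal E(\kappa)$ after multiplication by a constant $1+O(\eta)$. This constant can be absorbed in $\mu_1$ and $\mu_2$.

On $D=\{z_2\ge2,\ |z_1|\le\eta z_2\}$ the energy is $x^TAx/2$, with $A=\operatorname{diag}(1+\gamma,1,\dots,1)$. While both endpoints are in $D$, we have
$$\mu_2\dot v_2=(v^TAv-1)v_2,\qquad \mu_1\dot x=-(I-2vv^T)Ax .$$
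The first equation preserves the condition $|v-e_2|<\eta'$ for small $\eta'$. Under this condition, the matrix in the second equation is $\operatorname{diag}(-1-\gamma,1,-1,\dots,-1)+O(\eta')$. If $\eta'$ is small compared with $\eta$, the cone $|x-z_2e_2|\le\eta z_2/2$ is forward invariant, and $\mu_1\dot z_2\ge z_2/2$ in it. If we start in this cone with $l<1$ and $z_2$ large, the endpoints never leave $D$, and $z_2\to\infty$. ∎

### 2.3. Valleys and their basins.

Let $E\in\mathcal E(\kappa)$ with $E(x^*)=0$, and let $0<h\le1/(2\kappa)$. Define
$$T(x)=x+hF(x),\qquad V_\pm(x)=E(x)\pm\frac{1-\kappa h}{2}|x-x^*|^2 .$$
For $0\le s\le h$, conditions (A1) and (A2) give
$$E(x+sF(x))\le E(x)-\frac s2|F(x)|^2,\tag{2.3}$$
$$V_\pm(x+sF(x))-V_\pm(x)\le s|F(x)|^2\Big(-1+(1-\kappa h)+\frac{\kappa+1}{2}s\Big)\le0 .\tag{2.4}$$
Since $|E(x)|\le\frac\kappa2|x-x^*|^2\le\frac\kappa2|F(x)|^2$, we also have
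$$E(Tx)\le E(x)-\frac h\kappa|E(x)| .\tag{2.5}$$

A *valley* is a connected component of $\{E<0\}$. By (2.3), $T$ maps each valley into itself. The *basin* of a valley is the set of points that some iterate of $T$ maps into it. The basins are open and disjoint. Let $\Sigma$ be the complement of their union. A connected set that avoids $\Sigma$ lies in a single basin.

If $x\in\Sigma$, then all $T^nx$ lie in $\Sigma$ and have nonnegative energy. By (2.3), $F(T^nx)\to0$, so $T^nx\to x^*$ and $V_-(T^nx)\to0$. It follows from (2.4) that
$$E(x)\ge\frac{1-\kappa h}{2}|x-x^*|^2\qquad\text{for }x\in\Sigma .\tag{2.6}$$

For smooth energies the next lemma is a consequence of Morse theory [9]. We give a direct proof under our assumptions.

LEMMA 2.3. *The point $x^*$ lies in the closure of two different valleys.*

*Proof.* Take $x^*=0$, and write $x=s(x)v^*+y(x)$ with $y(x)\in Y$. Choose $t>0$ such that (A3) holds for $|s|,|y|\le t$, and put
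$$\zeta(x)=|y(x)|-t+is(x)\in\mathbb C .$$
By (A3), $\zeta$ has no zero on $X=\{E<c_0t^2\}$, and it takes no negative real value on $\{E<0\}$.

Suppose that $tv^*$ and $-tv^*$ are joined by a path in $\{E<0\}$. Closing this path with the segment between them gives a loop in $\{E\le0\}$. The image of the loop under $\zeta$ meets the negative real axis exactly once and crosses it there. Its winding number is thus $\pm1$, and the loop is not contractible in $X$.

On the other hand, the loop extends to a continuous map of a disc into $\mathcal H$. By (2.5), $T^n$ sends the compact image of this disc into $X$ for large $n$. By (2.3), the loop is homotopic within $\{E\le0\}$ to its image under $T^n$. Hence the loop is contractible in $X$, a contradiction. The two halves of the segment therefore lie in different valleys. ∎

## 3. Global search with a long dimer.

We describe a procedure that halves the norm of the force. Repeating it $\lceil\log_2(\kappa/\varepsilon)\rceil$ times solves the problem, by (A1) and (A2).

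Let $\theta=\arccos r\in(0,\pi/2]$, so that $\tan^2(\theta/2)=1/\kappa$. Let $\sigma\in(0,\theta/3]$ be a parameter to be chosen later, and set
$$h=\frac{\sigma}{24\kappa^2},\qquad \Lambda=\frac{1-5\kappa h}{2}.$$
If $F(x_0)=0$ there is nothing to do. Otherwise we replace $E$ by $l^{-2}\big(E(x_0+lx)-E(x^*)\big)$, where $l=|F(x_0)|/h$. This preserves the class, and the new force can be evaluated from the old one. We may thus assume that
$$x_0=0,\qquad |F(0)|=h,\qquad |x^*|\le h,\qquad E(x^*)=0 .$$
The goal is a point with $|F|\le h/2$.

On the closed unit ball we have $|F|\le2\kappa$ and $|E|\le\kappa$. On the unit sphere $S$ we have $(1-\kappa h)|x-x^*|^2\ge1-3\kappa h$, so (2.6) gives
$$E>\Lambda\quad\text{on }\Sigma\cap S .\tag{3.1}$$

### 3.1. The rotation step.

For $v\in S$, let
$$G(v)=(I-vv^T)F(v),\qquad R(v)=\frac{v+hG(v)}{|v+hG(v)|}.$$
Apart from the omission of the small force $F(0)$, this is a normalized rotation step for a dimer with one end fixed at $x_0$. The dimer is long compared with the distance from $x_0$ to the saddle point.

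For $0\le s\le h$, let $v(s)$ be the normalization of $v+sG(v)$. Then $|v(s)-v|\le s|G(v)|$ and $|v(s)-v-sG(v)|\le s^2|G(v)|^2/2$. Consequently,
$$E(v(s))\le E(v)-s|G(v)|^2+\frac32\kappa s^2|G(v)|^2\le E(v)-\frac s2|G(v)|^2 .\tag{3.2}$$

We call $p\in S$ a *floor point* if $E(p)\le-\Lambda$ and $|G(p)|\le h$.

LEMMA 3.1. *Let $|x-x^*|\le h$, and suppose that the polygonal line through $x,Tx,T^2x,\dots$ meets $S$ at $v$. Then $E(v)\le-\Lambda$, and at most $2\kappa h^{-3}$ rotation steps from $v$ give a floor point in the same valley as $v$. Moreover, at least two valleys contain floor points.*

*Proof.* By (2.4), $V_+(v)\le V_+(x)\le\kappa h^2$. Hence
$$E(v)\le\kappa h^2-\frac{1-3\kappa h}{2}\le-\Lambda .$$
By (3.2), rotation does not leave the valley, and each step with $|G|>h$ lowers the energy by at least $h^3/2$. Since $E\ge-\kappa$ on $S$, the first statement follows.

Each of the two valleys in Lemma 2.3 contains a point $x$ within distance $h$ of $x^*$. The polygonal line from $x$ stays in that valley. It leaves the unit ball, because $E(T^nx)\to-\infty$ by (2.5). The first statement now gives a floor point in that valley. ∎

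### 3.2. The angular width of a valley.

The following estimate is the source of the angle $\theta$.

LEMMA 3.2. *Let $p$ be a floor point. If $v\in S$, $\angle(p,v)\le\theta-\sigma$, and $E(v)\ge\Lambda$, then $p\cdot G(v)\ge\sigma/4$.*

*Proof.* Put $\varphi=\angle(p,v)$, $t=\tan(\varphi/2)\le1$, and
$$z=\frac{p+v}{1+\cos\varphi}.$$
The point $z$ lies in the tangent planes to $S$ at both $p$ and $v$, at distance $t$ from each of these points. Expanding $E$ about $p$ and about $v$, we obtain
$$E(z)\le-\Lambda+h+\frac\kappa2t^2,\qquad E(z)\ge\Lambda-\frac{p\cdot G(v)}{1+\cos\varphi}-\frac\kappa2t^2 .$$
Since $t\le\tan(\theta/2)-\sigma/2$, we have $\kappa t^2\le1-\sigma/2$. Therefore
$$\frac{p\cdot G(v)}{1+\cos\varphi}\ge1-\kappa t^2-6\kappa h\ge\frac\sigma4 .$$
The claim follows because $\cos\varphi\ge0$. ∎

LEMMA 3.3. *Let $p$ be a floor point.*

1. *If $v\in S$ and $\angle(p,v)\le\theta-\sigma$, then $R^nv$ lies in the same basin as $p$ for all $n\ge h^{-2}$.*
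2. *If $p'$ is a floor point in another valley, then $\angle(p,p')>2(\theta-\sigma)$.*

*Proof.* Consider the cap of radius $\theta-\sigma$ about $p$. Along a great circle leaving $p$, the derivative of $E$ at $v$ is $p\cdot G(v)/\sin\angle(p,v)$. By Lemma 3.2, once $E$ reaches $\Lambda$ on such an arc, it keeps increasing up to the edge of the cap. Thus every point of the cap with $E<\Lambda$ is joined to $p$ by an arc on which $E<\Lambda$. By (3.1), such a point is in the same basin as $p$.

If $v$ is in the cap and $E(v)\ge\Lambda$, then
$$p\cdot v+\frac{h\sigma}4\le p\cdot(v+hG(v))\le p\cdot R(v)+2\kappa^2h^2 .$$
Since $\sigma=24\kappa^2h$, this gives $p\cdot R(v)\ge p\cdot v+4h^2$. The iterates therefore stay in the cap until $E<\Lambda$, and this happens within $h^{-2}$ steps. By (3.1) and (3.2), later steps do not change the basin. This proves part 1.

For part 2, a shortest arc from $p$ to $p'$ must meet $\Sigma$. The maximum of $E$ on this arc thus exceeds $\Lambda$. It is attained at an interior point, where the derivative along the arc vanishes. By Lemma 3.2, this point is at an angle greater than $\theta-\sigma$ from each endpoint. ∎

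### 3.3. The choice of initial orientations.

Given $p\in S$, let
$$A_p=\{p'\in S:\ \angle(p,p')\ge2(\theta-\sigma)\}.$$
We need a finite set $Q_p\subset S$ such that
$$\text{every point of }A_p\text{ is within the angle }\theta-\sigma\text{ of a point of }Q_p .\tag{3.3}$$

If $\kappa<3$, then $\theta>\pi/3$, and (3.3) holds in any dimension with
$$\sigma=\theta-\frac\pi3,\qquad Q_p=\{-p\}.\tag{3.4}$$
Here $\sigma\ge\frac12-r\ge(3-\kappa)/8$.

For $\kappa\ge3$ we use a random covering, as in [13]. On the unit sphere of $\mathbb R^{d-1}$, the normalized measure $\Omega(\beta)$ of a cap of radius $\beta\le\pi/2$ satisfies
$$\frac{\sin^{d-2}\beta}{\pi d}\le\Omega(\beta)=\frac{\int_0^\beta\sin^{d-3}\varphi\,d\varphi}{\int_0^\pi\sin^{d-3}\varphi\,d\varphi}\le\frac12\sin^{d-2}\beta .\tag{3.5}$$
Both bounds follow from the substitution $\sin\varphi=t\sin\beta$ in the numerator.

LEMMA 3.4. *Let $\kappa\ge3$, $d<\infty$, and $\sigma=\theta/(4d)$. Then (3.3) holds for a set $Q_p$ of at most $C(\kappa)d^4B(\kappa)^d$ points.*

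*Proof.* The largest value of $\sin\angle(p,p')$ on $A_p$ is $s=\sin\max\{2(\theta-\sigma),\pi/2\}$. Define $\beta\in(0,\pi/2]$ by
$$\frac1{\sin\beta}=\max\Big\{1,\frac{s}{\sin(\theta-3\sigma)}\Big\}.$$
At $\sigma=0$ the right-hand side would be $2\cos\theta$ for $\theta\ge\pi/4$ and $1/\sin\theta$ for $\theta\le\pi/4$. This is $B(\kappa)$ in both cases. Hence $1/\sin\beta\le B(\kappa)(1+C(\kappa)/d)$.

Let $w$ be a uniformly distributed unit vector in $p^\perp$, and fix $p'\in A_p$. With probability at least $\Omega(\beta)$, the distance from $p'$ to $\operatorname{span}\{p,w\}$ is at most $s\sin\beta\le\sin(\theta-3\sigma)$. In that event, the great circle through $p$ and $w$ passes within the angle $\theta-3\sigma$ of $p'$.

A maximal $\sigma$-separated subset of $A_p$ has at most $(5/\sigma)^d$ points. Take $\lfloor d\log(5/\sigma)/\Omega(\beta)\rfloor+1$ independent circles. By the union bound, there is a positive probability that every point of this subset is within $\theta-3\sigma$ of one of them. Fix such circles, and let $Q_p$ consist of $\lceil\pi/\sigma\rceil$ equally spaced points on each. Every point of $A_p$ is then within $\sigma+(\theta-3\sigma)+\sigma$ of $Q_p$. The bound on the size follows from (3.5). ∎

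### 3.4. The algorithm and its global convergence.

The halving procedure has three steps.

1. Iterate $T$ from $0$, and return any iterate with $|F|\le h/2$. If the polygonal line meets $S$ first, rotate from the meeting point until $|G|\le h$, and call the result $p$.
2. For each $v\in Q_p$, compute $\bar v=R^{\lceil h^{-2}\rceil}v$.
3. On each segment $[p,\bar v]$, place a grid of spacing $h^{4\kappa^2+2}$. Apply $T^n$, with $n=\lceil4\kappa h^{-1}\log(1/h)\rceil$, to every grid point. Return the resulting point with the smallest force.

Step 3 follows the boundary between two basins toward the saddle point. This idea is known as edge tracking in fluid dynamics [5, 14].

THEOREM 3.5. *If (3.3) holds, the procedure returns a point with $|F|\le h/2$ after at most $C|Q_p|h^{-4\kappa^2-4}$ force evaluations, where $C$ is an absolute constant.*

*Proof.* Each descent step with $|F|>h/2$ lowers the energy by at least $h^3/8$. By Lemma 3.1, step 1 therefore ends after $O(\kappa h^{-3})$ evaluations, either with the required point or with a floor point $p$.

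In the second case, Lemma 3.1 provides a floor point $p'$ in another valley, and $p'\in A_p$ by part 2 of Lemma 3.3. By (3.3) and part 1 of that lemma, some $\bar v$ is in the same basin as $p'$. The segment $[p,\bar v]$ then contains a point $z\in\Sigma$. By (A1), (2.6), and (2.5),
$$|F(T^nz)|^2\le4\kappa^2E(T^nz)\le4\kappa^3(1-h/\kappa)^n\le4\kappa^3h^4\le h^2/16 .$$
The Lipschitz constant of $T^n$ is at most $(1+\kappa h)^n\le2h^{-4\kappa^2}$. The grid point $z'$ nearest to $z$ thus satisfies
$$|F(T^nz')|\le h/4+2\kappa h^2\le h/2 .$$
Finally, $\kappa\le h^{-1/2}$, so $n=O(h^{-2})$. Each segment carries $O(h^{-4\kappa^2-2})$ grid points, and the bound on the cost follows. ∎

For $\kappa<3$, the choice (3.4) gives $|Q_p|=1$, $h\ge(3-\kappa)/1728$, and $4\kappa^2+4\le40$. For $\kappa\ge3$, Lemma 3.4 applies, with $1/h$ proportional to $d$. This proves all the upper bounds in Theorem 2.1.

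## 4. Energies with a hidden valley.

Concealing a modification of a function in an unknown direction is a classical way to prove lower bounds [12], and it is also used in [15]. To match section 3, the modification must be as narrow as Lemma 3.3 allows, while (A1) and (A2) hold everywhere with no loss in the constants. We achieve this by generating the energy from a convex function through Minty's parametrization [10], which makes (A1) automatic. Until the last paragraph of this section, $d$ is finite.

### 4.1. Construction of the energies.

Let $\kappa\ge3$, so that $r\ge1/2$, and put
$$m=1-r,\qquad \omega=\min\{2r^2-1,0\},\qquad \delta=1-\omega\ge2(1-r^2).$$
Fix a unit vector $u$. For each unit vector $w\perp u$, let
$$a=\omega u+\sqrt{1-\omega^2}\,w .$$
The visible valley will have direction $u$. The hidden valley will have direction $a$, and the saddle point will be $a$ itself. Define
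$$\rho(q)=\max\{\,r|q|,\ a\cdot q,\ u\cdot q+\delta\,\},\qquad \psi(q)=\frac{(\rho(q)-m)^2}{2r},\tag{4.1}$$
$$E_w(x)=\frac\kappa2\Big(|x|^2-\min_q\Big\{\psi(q)+\frac12|2x-q|^2\Big\}\Big).\tag{4.2}$$
Let $E_0$ be defined in the same way, with the term $a\cdot q$ omitted from $\rho$. It does not depend on $w$. With or without that term,
$$\rho(q)\ge\max\{r|q|,\ \delta-|q|\}\ge\frac{r\delta}{1+r}\ge2rm\ge m ,$$
so $\psi$ is convex.

We use the basic properties of the Moreau envelope of a convex function [11]. The minimizer $q=q(x)$ in (4.2) is unique and continuous in $x$. It is characterized by $\xi:=2x-q\in\partial\psi(q)$, and the minimum value has gradient $2\xi$ with respect to $x$. Hence
$$x=\frac{q+\xi}{2},\qquad g:=\nabla E_w(x)=\kappa\,\frac{q-\xi}{2}.\tag{4.3}$$
By the monotonicity of $\partial\psi$, increments satisfy $|\Delta q-\Delta\xi|\le|\Delta q+\Delta\xi|$. This proves (A1).

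We call a term of $\rho$ *active* at $q$ if it attains the maximum. Then
$$\xi=k\nu,\qquad k=\frac{\rho(q)-m}{r}\ge0,\tag{4.4}$$
where $\nu$ is a convex combination of those among $rq/|q|$, $a$, and $u$ whose terms are active. At $q=a$ we have $\rho=k=1$ and $a\in\partial\psi(a)$. Thus $q(a)=a$ and $\nabla E_w(a)=0$.

### 4.2. Verification of the error bound.

THEOREM 4.1. *For every $\kappa\ge3$, the energy $E_w$ belongs to $\mathcal E(\kappa)$, with $x^*=a$.*

*Proof.* We use the identities
$$\kappa-1=\frac{2r}{m},\qquad \kappa+1=\frac2m,\qquad \frac{\kappa^2}{\kappa^2-1}=\frac{(1+r)^2}{4r}.$$
For a unit vector $e$, write $x_e=x\cdot e$ and $x_\perp=x-x_ee$, and similarly for other vectors. If $g_\perp=\pm\kappa x_\perp$, then minimizing $\kappa^2|x_\perp|^2-|x_\perp-a_\perp|^2$ over $x_\perp$ gives
$$|g|^2-|x-a|^2\ge g_e^2-(x_e-a_e)^2-\frac{\kappa^2}{\kappa^2-1}(1-a_e^2).\tag{4.5}$$
We prove that $|g|\ge|x-a|$ in four cases, according to the terms that are active at $q=q(x)$.

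*Case 1: the term $r|q|$ is active, possibly with others.* Take $e=q/|q|$. Then $q_\perp=0$, so $g_\perp=-\kappa x_\perp$. In (4.4) we have $k=|q|-m/r$, $|\nu|\le1$, and $\nu\cdot q\le\rho(q)=r|q|$. Hence
$$-|q|+\frac mr\le\xi_e\le r|q|-m .$$
By (4.3),
$$x_e\ge\frac m{2r}=\frac1{\kappa-1},\qquad g_e-x_e=\frac{r|q|-\xi_e}{m}\ge1 .$$
Substituting $g_e\ge x_e+1$ in (4.5), we obtain
$$|g|^2-|x-a|^2\ge(1+a_e)\Big(2x_e-\frac{1-a_e}{\kappa^2-1}\Big)\ge0 .$$

*Case 2: only $u\cdot q+\delta$ is active.* Take $e=u$. Then $\xi=ku$, $g_\perp=\kappa x_\perp$, and $q_e=rk+m-\delta$. With $b=\delta/m-1$, formula (4.3) gives
$$2x_e=(1+r)k+m-\delta,\qquad g_e=-(x_e+b).$$
Since $a_e=\omega=1-\delta$, the right-hand side of (4.5) equals
$$(b+\omega)(2x_e+b-\omega)-\delta(2-\delta)\frac{(1+r)^2}{4r}.$$
Here $b+\omega=\delta r/m$. From $\delta\ge2(1-r^2)$ we get $2-\delta\le2r^2$ and
$$2x_e+b-\omega\ge m-2+\frac\delta m\ge1+r .$$
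The right-hand side of (4.5) is therefore at least
$$\delta r(1+r)\Big(\frac1{1-r}-\frac{1+r}{2}\Big)>0 .$$

*Case 3: only $a\cdot q$ is active.* Then $\xi-a=r^{-1}aa^T(q-a)$. By (4.3),
$$g=H_1(x-a),\qquad H_1=\kappa I-(\kappa+1)aa^T .$$
The eigenvalues of $H_1$ are $-1$ and $\kappa$, so $|g|\ge|x-a|$.

*Case 4: exactly the two affine terms are active.* Choose orthonormal vectors $f_1,f_2$ and numbers $a_1,a_2>0$ with
$$a=a_1f_1+a_2f_2,\qquad u=a_1f_1-a_2f_2 .$$
Then $a_1^2=(1+\omega)/2\le r^2$. Both $a\cdot(q-a)$ and $u\cdot(q-a)$ equal $\rho(q)-1$, so
$$f_2\cdot(q-a)=0,\qquad f_1\cdot(q-a)=\frac{\rho(q)-1}{a_1}.$$
The vector $\xi-a$ lies in the span of $f_1$ and $f_2$, and
$$f_1\cdot(\xi-a)=(k-1)a_1=\frac{a_1^2}{r}\,f_1\cdot(q-a).$$
By (4.3), $g=H_2(x-a)$, where
$$H_2=\kappa I-2\kappa\Big(\frac{a_1^2}{r+a_1^2}f_1f_1^T+f_2f_2^T\Big).$$
The eigenvalues of $H_2$ are $\kappa$, $-\kappa$, and $\kappa(r-a_1^2)/(r+a_1^2)$. The last one is at least $\kappa(1-r)/(1+r)=1$. This completes the proof of (A2).

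Near $x=a$, both $q$ and $\xi$ are close to $a$, so only Cases 3 and 4 occur. By the Cauchy–Schwarz inequality,
$$(a\cdot y)^2\le(1+r)\Big(\frac{a_1^2}{r+a_1^2}(f_1\cdot y)^2+(f_2\cdot y)^2\Big)\qquad\text{for all }y .$$
Since $(\kappa+1)(1+r)=2\kappa$, this means that $H_2\le H_1$. Every convex combination $H$ of $H_1$ and $H_2$ therefore satisfies
$$a^THa\le-1,\qquad y^THy\ge|y|^2\quad\text{for }y\perp f_2 .\tag{4.6}$$
Integrating $g$ along segments from $a$ gives (A3), with $v^*=a$ and $Y=f_2^\perp$. ∎

### 4.3. The size of the hidden region.

Let $\Pi=I-uu^T$. Since $r\ge1/2$, we have $|\omega|\le r$, with strict inequality for $\kappa>3$. Set
$$c=\Big(\frac{r^2-\omega^2}{1-\omega^2}\Big)^{1/2}.$$
Then $1-c^2=(1-r^2)/(1-\omega^2)$. This equals $1/(4r^2)$ if $\omega=2r^2-1$ and $1-r^2$ if $\omega=0$. In both cases,
$$1-c^2=B(\kappa)^{-2}.\tag{4.7}$$

LEMMA 4.2. *The energies $E_w$ and $E_0$ agree outside a closed set $Z_w$ contained in*
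$$W_w=\{x:\ w\cdot x\ge c|\Pi x|\}.$$
*If $\kappa>3$, then $w\cdot x$ has a positive lower bound on $Z_w$, and the open ball of radius $\sqrt{1-r^2}$ about $a$ lies in $W_w\cap\{\Pi x\ne0\}$.*

*Proof.* Let $Z_w$ be the set of $x$ for which $a\cdot q$ is active at $q(x)$. If $x\notin Z_w$, omitting this term does not change $\psi$ near $q(x)$. By convexity, $q(x)$ is then also the minimizer in the definition of $E_0(x)$, and $E_w(x)=E_0(x)$.

Let $K=\{q:\ a\cdot q\ge r|q|\}$. For $q\in K$, the Cauchy–Schwarz inequality gives
$$\omega\,u\cdot q+\sqrt{1-\omega^2}\,w\cdot q\ \ge\ r|q|\ \ge\ \omega\,u\cdot q+\sqrt{r^2-\omega^2}\,|\Pi q| .$$
Hence $K\subset W_w$. The set $W_w$ is a convex cone, and it also contains $a$ and $u$. If $x\in Z_w$, then $q\in K$, and $\xi$ is a nonnegative combination of $q$, $a$, and $u$. Thus both $\xi$ and $x$ lie in $W_w$.

If $\kappa>3$, then $c>0$ and $\pm u\notin K$. Therefore $\Pi q\ne0$ and $w\cdot q>0$ on $K\setminus\{0\}$. For $x\in Z_w$ we have $|q|\ge\rho(q)\ge m$ and $w\cdot x\ge w\cdot q/2$. The lower bound follows from the compactness of $K\cap S$. Finally, the stated ball is contained in $K\setminus\{0\}$. ∎

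The energies $E_w$ are not twice differentiable everywhere. They can be smoothed at an arbitrarily small cost in the constants.

LEMMA 4.3. *Let $3<\kappa_0<\kappa$ and $\varepsilon\le\kappa^{-1/2}$. Carry out the construction with $\kappa_0$ in place of $\kappa$, let $0<c'<c$, and put $W_w'=\{x:\ w\cdot x>c'|\Pi x|\}$. There are $C^\infty$ energies $\hat E_w\in\mathcal E(\kappa)$, with saddle points $x_w^*$, and a $C^\infty$ function $\hat E_0$ independent of $w$, such that*

1. *$\hat E_w=\hat E_0$ outside a closed set contained in $W_w'$;*
2. *every $x$ with $|x-x_w^*|\le\varepsilon|x_w^*|$ lies in $W_w'$.*

*Proof.* Let $E_w^\eta$ and $E_0^\eta$ be the convolutions of $E_w$ and $E_0$ with a nonnegative radial mollifier supported in the ball of radius $\eta$. The gradient of $E_w^\eta$ is $\kappa_0$-Lipschitz and differs from $\nabla E_w$ by at most $\kappa_0\eta$. Different choices of $w$ are related by orthogonal maps fixing $u$, so all the estimates below are uniform in $w$.

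Near $a$, the Hessian of $E_w$ equals $H_1$ or $H_2$ almost everywhere. Hence there is a closed ball $U$ about $a$ on which, for all small $\eta$, the Hessian of $E_w^\eta$ is a convex combination of $H_1$ and $H_2$. The same is true of its averages over segments in $U$. By (4.6) and the min-max principle, such a matrix has one eigenvalue at most $-1$ and all others at least 1. It follows that
$$|\nabla E_w^\eta(x)-\nabla E_w^\eta(y)|\ge|x-y|\qquad\text{for }x,y\in U .$$

For small $\eta$, the minimum of $|\nabla E_w^\eta|^2$ over $U$ is attained at an interior point $x_w^*$. The Hessian there is invertible, so $x_w^*$ is a critical point. It has index 1, and $|x_w^*-a|\le\kappa_0\eta$ by Theorem 4.1. Outside $U$,
$$|\nabla E_w^\eta(x)|\ge|x-a|-\kappa_0\eta\ge(1-O(\eta))\,|x-x_w^*| .$$
Thus $\hat E_w=(\kappa/\kappa_0)E_w^\eta$ belongs to $\mathcal E(\kappa)$ for small $\eta$. Put $\hat E_0=(\kappa/\kappa_0)E_0^\eta$.

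These two functions agree outside the closed $\eta$-neighborhood of $Z_w$. By the positive lower bound in Lemma 4.2, this neighborhood lies in $W_w'$ for small $\eta$. This proves part 1. The ball in Lemma 4.2 lies in $W_w'$ and has radius $2\sqrt{\kappa_0}/(\kappa_0+1)>\kappa_0^{-1/2}>\varepsilon$. Since $x_w^*\to a$ as $\eta\to0$, part 2 follows. ∎

### 4.4. The lower bounds.

We now complete the proof of Theorem 2.1. The starting point is $x_0=0$.

*Proof of the lower bound in part 2.* Let $\kappa=3$, so that $c=0$. By Lemma 4.2 and continuity, $E_w$ and $E_0$ have the same values and forces on $w^\perp$.

Run a deterministic algorithm with a budget of at most $d-3$ evaluations on $E_0$. Its query points, its output $\hat x$, and $u$ span a proper subspace. Choose $w$ orthogonal to this subspace. The algorithm then behaves in the same way on $E_w$, and
$$|\hat x-a|\ge w\cdot a=\frac{\sqrt3}2>\varepsilon|a| .$$
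It therefore fails on $E_w\in\mathcal E(3)$. ∎

*Proof of the lower bound in part 3.* Use the energies of Lemma 4.3, with $w$ uniformly distributed on the unit sphere of $u^\perp$. Fix the random choices of an algorithm with budget $N$, and run it on $\hat E_0$. Its queries and its output form a set of at most $N+1$ points, which does not depend on $w$.

If none of these points lies in $W_w'$, then the algorithm receives the same answers on $\hat E_w$, including all derivatives, and its output is not accurate enough. By (3.5), a fixed point lies in $W_w'$ with probability at most $\frac12(1-c'^2)^{(d-2)/2}$. Averaging over the random choices of the algorithm, we see that success with probability $1/2$ on every input requires
$$N+1\ge(1-c'^2)^{-(d-2)/2}.$$
Let $c'\uparrow c$ and then $\kappa_0\uparrow\kappa$. By (4.7) and the continuity of $B$, we get $N+1\ge B(\kappa)^{d-2}$. ∎

If $\mathcal H$ is infinite-dimensional, write $\mathcal H=\mathbb R^n\oplus\mathcal H'$ and add the term $|x'|^2/2$, $x'\in\mathcal H'$, to the energies above. This preserves (A1)–(A3) and gives an algorithm no further information. The lower bounds therefore hold with every finite $n$ in place of $d$, which proves the last statement of Theorem 2.1.

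## 5. Conclusion.

We have determined how far the global convergence theorem of [16] extends within the class $\mathcal E(\kappa)$. The SDD itself can fail for every $\kappa>1$. A search that rotates a long dimer and tries the opposite orientation converges globally, at a rate independent of the dimension, for every $\kappa<3$. For $\kappa>3$ no method does so, and the worst-case cost at a fixed tolerance $\varepsilon\le\kappa^{-1/2}$ is $B(\kappa)^d$ up to polynomial factors. Both the threshold and the base are simple functions of the local rate (1.1).

The algorithm of section 3 was designed to show that the lower bounds are sharp. It needs the constants in (A1) and (A2), and its polynomial factors are far too large for practical use. We have not determined the true growth of the cost as $\kappa\uparrow3$, the randomized cost at $\kappa=3$, or whether the factor $\log(2/\varepsilon)$ must multiply $B(\kappa)^d$.

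The lower bounds carry over to saddle points of index $j\ge2$, with $d-j+1$ in place of $d$, by adding $j-1$ concave quadratic coordinates. The upper bounds rely on the existence of two separate valleys, which is special to index 1. Whether the threshold remains 3 for higher indices is open.
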